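# FOUR CALCULUS RULES FOR ELLIPSOIDS FROM ONE INEQUALITY

Claude

*Autonomous unpublished manuscript*

Seeger expressed the convex hull, inverse sum, Minkowski sum and intersection of finitely many origin-centred, possibly flat, ellipsoids in $\mathbb R^n$ as unions or intersections of ellipsoids. We prove his four formulas by four substitutions in the inequality between the arithmetic mean, the quadratic mean and the maximum. No polar sets, matrix inverses or perturbations are used, and flat ellipsoids need no separate treatment.

## 1. INTRODUCTION

Let $P_n$ be the cone of real symmetric positive semidefinite $n\times n$ matrices. Each $A\in P_n$ determines a function and an ellipsoid,

$$h_A(x):=\langle x,Ax\rangle^{1/2},\qquad E(A):=\{z\in\mathbb R^n:\langle z,x\rangle\le h_A(x)\text{ for all }x\in\mathbb R^n\}.$$

The ellipsoid is centred at the origin, and it is flat when $A$ is singular.

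Combinations of such sets occur in state estimation [3, 7] and in the design of experiments [2, 10]. Seeger [12, Theorems 2.1–2.4] gave exact formulas for four of them. He obtains the first two from a representation theorem proved elsewhere [11, Theorem 8.1]. He then deduces the other two by polarity when the matrices are nonsingular, and reaches the singular case by perturbation. We know of no other proof of all four formulas in this generality. Earlier arguments for individual formulas are discussed in Section 2.

The aim of this note is to replace that development by one elementary inequality. Put

$$\Lambda:=\Big\{\alpha\in\mathbb R^p:\alpha_i\ge0,\ \sum_i\alpha_i=1\Big\},\qquad \Lambda^+:=\{\alpha\in\Lambda:\text{all }\alpha_i>0\}.$$

For $\alpha\in\Lambda$ and real numbers $t_1,\dots,t_p\ge0$,

$$\sum_i\alpha_it_i\ \le\ \Big(\sum_i\alpha_it_i^2\Big)^{1/2}\ \le\ \max_i t_i. \tag{1.1}$$

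The left half is the Cauchy–Schwarz inequality, and the right half is obvious. When $\alpha\in\Lambda^+$ we also allow $t_i=\infty$, in which case all three members are infinite. Writing $h_i$ and $g_i$ for the support function and the gauge of the $i$th ellipsoid, we shall make the following substitutions.

| Operation | $t_i$ |
|---|---|
| convex hull | $h_i(x)$ |
| inverse sum | $g_i(z)/\alpha_i$ |
| Minkowski sum | $h_i(x)/\alpha_i$ |
| intersection | $g_i(z)$ |

The idea of comparing convex bodies through means of their support functions or gauges is Firey's [4, 5]. Our contribution is to organise the proof of all four exact formulas, singular matrices included, around (1.1).

We first fix the definitions. The *parallel sum* of $A_1,\dots,A_p\in P_n$ (see [1, 8]) is the matrix $A_1\square\cdots\square A_p\in P_n$ given by

$$\langle x,(A_1\square\cdots\square A_p)x\rangle=\inf_{x_1+\cdots+x_p=x}\ \sum_i\langle x_i,A_ix_i\rangle. \tag{1.2}$$

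The *inverse sum* of the corresponding ellipsoids is

$$E(A_1)\otimes\cdots\otimes E(A_p):=\bigcup_{\alpha\in\Lambda}\ \bigcap_i\alpha_iE(A_i).$$

The support function of a nonempty compact convex set $C$ is $s[x;C]:=\max_{z\in C}\langle z,x\rangle$. The one theorem of convexity that we need is the separation theorem [9, Theorem 13.1]:

$$z\in C\quad\Longleftrightarrow\quad\langle z,x\rangle\le s[x;C]\ \text{ for all }x. \tag{1.3}$$

Thus an inequality between support functions gives an inclusion between the sets. If $C_1,\dots,C_p$ are nonempty, compact and convex, then so are $\sum_i\alpha_iC_i$ (for $\alpha_i\ge0$) and

$$\operatorname{co}\bigcup_iC_i=\bigcup_{\alpha\in\Lambda}\sum_i\alpha_iC_i. \tag{1.4}$$

Equality (1.4) comes from grouping the terms of a convex combination. The support functions of these two sets are $\sum_i\alpha_is[x;C_i]$ and $\max_is[x;C_i]$.

The next two lemmas identify the support function and the gauge of an ellipsoid. Both are classical, and we prove them in full.

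**LEMMA 1.1.** *For $A\in P_n$, the set $E(A)$ is compact and convex, contains $0$, and has support function $h_A$.*

PROOF: By its definition, $E(A)$ is closed, convex and bounded, contains $0$, and satisfies $s[x;E(A)]\le h_A(x)$. If $h_A(x)=0$, equality is attained at $z=0$. Otherwise it is attained at $z=Ax/h_A(x)$, which lies in $E(A)$ because $\langle Ax,y\rangle\le h_A(x)h_A(y)$ for all $y$. □

For $A\in P_n$, define $g_A(z)\in[0,\infty]$ by

$$g_A(z)^2:=\sup_{x\in\mathbb R^n}\{2\langle z,x\rangle-\langle x,Ax\rangle\}.$$

**LEMMA 1.2.** *Let $A,A_1,\dots,A_p\in P_n$ and $z\in\mathbb R^n$.*

(a) *For real $t\ge0$, one has $z\in tE(A)$ if and only if $g_A(z)\le t$.*

(b) *If $B=c_1A_1\square\cdots\square c_pA_p$ with all $c_i>0$, then $g_B(z)^2=\sum_i g_{A_i}(z)^2/c_i$.*

PROOF: (a) Replacing $x$ by $rx$, we see that $g_A(z)\le t$ means

$$r^2\langle x,Ax\rangle-2r\langle z,x\rangle+t^2\ge0\quad\text{for all }r\in\mathbb R,\ x\in\mathbb R^n.$$

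By the discriminant test, which remains valid when $\langle x,Ax\rangle=0$, this is equivalent to $|\langle z,x\rangle|\le t\,h_A(x)$ for all $x$. That says $z\in tE(A)$; for $t=0$ both conditions say $z=0$.

(b) Inserting (1.2) in the definition of $g_B$ gives a supremum over independent variables:

$$g_B(z)^2=\sup_{x_1,\dots,x_p}\sum_i\{2\langle z,x_i\rangle-c_i\langle x_i,A_ix_i\rangle\}=\sum_i\frac{g_{A_i}(z)^2}{c_i}.$$

The last step is the change of variables $x_i=y_i/c_i$. □

Part (b) is the rule that conjugation turns an infimal convolution into a sum [9, Theorem 16.4]. Parallel addition is studied as an infimal convolution by Mazure [8], and [11, Theorem 8.1] contains a counterpart of (b) for sets.

## 2. THE FOUR RULES

Throughout this section $A_1,\dots,A_p$ are arbitrary matrices in $P_n$. We abbreviate $E_i:=E(A_i)$, $h_i:=h_{A_i}$ and $g_i:=g_{A_i}$. The theorems are those of [12], with the same numbers.

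**THEOREM 2.1.** (Convex hull).

$$\operatorname{co}\bigcup_iE_i=\bigcup_{\alpha\in\Lambda}E(\alpha_1A_1+\cdots+\alpha_pA_p).$$

PROOF: For $\alpha\in\Lambda$ and $t_i=h_i(x)$, the three members of (1.1) are the support functions of three compact convex sets. Hence these sets are nested:

$$\sum_i\alpha_iE_i\ \subset\ E\Big(\sum_i\alpha_iA_i\Big)\ \subset\ \operatorname{co}\bigcup_iE_i. \tag{2.1}$$

Take the union over $\alpha$ and use (1.4). □

REMARK 2.1. Every point $\sum_i\alpha_iz_i$ with $\alpha\in\Lambda$ and $z_i\in E_i$ is a limit of such points with weights in $\Lambda^+$. So (2.1) also shows that the hull is the closure of the union over $\Lambda^+$, as in [12, Remark 2.1].

Theorem 2.1 is closely related to Elfving's theorem for multiresponse experiments, due to Dette and Holland-Letz [2] and to Sagnol [10, Theorem 3.1]. Sagnol's first proof combines the Gauss–Markov theorem with the equality case of the Cauchy–Schwarz inequality. The proof above needs neither.

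**THEOREM 2.2.** (Inverse sum).

$$E_1\otimes\cdots\otimes E_p=\bigcup_{\alpha\in\Lambda}E(\alpha_1A_1\square\cdots\square\alpha_pA_p).$$

PROOF: Let $\alpha\in\Lambda$ and $B=\alpha_1A_1\square\cdots\square\alpha_pA_p$. It suffices to show that

$$\bigcap_i\alpha_iE_i\ \subset\ E(B)\ \subset\ E_1\otimes\cdots\otimes E_p, \tag{2.2}$$

and then take the union over $\alpha$. If some $\alpha_j=0$, the choice $x_j=x$ in (1.2) gives $B=0$, so the first two sets are $\{0\}$ and (2.2) holds. Otherwise, (1.1) with $t_i=g_i(z)/\alpha_i$ reads, by Lemma 1.2(b),

$$\sum_ig_i(z)\ \le\ g_B(z)\ \le\ \max_i\frac{g_i(z)}{\alpha_i}.$$

By Lemma 1.2(a), the right half gives the first inclusion. If $z\in E(B)$, the left half gives $\sum_ig_i(z)\le1$. Hence some $\beta\in\Lambda$ has $g_i(z)\le\beta_i$ for all $i$, that is, $z\in\bigcap_i\beta_iE_i$. □

REMARK 2.2. Weights outside $\Lambda^+$ contribute only the origin, so the union may be taken over $\Lambda^+$, as in [12, Remark 2.2].

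**THEOREM 2.3.** (Minkowski sum).

$$E_1+\cdots+E_p=\bigcap_{\alpha\in\Lambda^+}E\Big(\frac{A_1}{\alpha_1}+\cdots+\frac{A_p}{\alpha_p}\Big).$$

PROOF: For $\alpha\in\Lambda^+$ and $B=\sum_iA_i/\alpha_i$, inequality (1.1) with $t_i=h_i(x)/\alpha_i$ reads

$$\sum_ih_i(x)\ \le\ h_B(x)\ \le\ \max_i\frac{h_i(x)}{\alpha_i}.$$

The left half gives $\sum_iE_i\subset E(B)$. If $z\notin\sum_iE_i$, then (1.3) provides an $x$ which, after scaling, satisfies $\sum_ih_i(x)<1=\langle z,x\rangle$. Choose $\alpha\in\Lambda^+$ with $\alpha_i>h_i(x)$ for all $i$. The right half gives $h_B(x)<\langle z,x\rangle$, so $z\notin E(B)$. □

This formula was announced by Kurzhanski and Vályi (see the discussion in [12]), and its proof by support functions is standard [3, 7]. We differ from that proof only in the choice of weights. The usual optimal weights are proportional to $h_i(x)$, and they do not belong to $\Lambda^+$ when some $h_i(x)$ vanishes. Choosing any weights above $h_i(x)$ avoids the resulting passage to the limit.

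**THEOREM 2.4.** (Intersection).

$$E_1\cap\cdots\cap E_p=\bigcap_{\alpha\in\Lambda^+}E\Big(\frac{A_1}{\alpha_1}\square\cdots\square\frac{A_p}{\alpha_p}\Big).$$

PROOF: For $\alpha\in\Lambda^+$ and $B=(A_1/\alpha_1)\square\cdots\square(A_p/\alpha_p)$, inequality (1.1) with $t_i=g_i(z)$ reads, by Lemma 1.2(b),

$$\sum_i\alpha_ig_i(z)\ \le\ g_B(z)\ \le\ \max_ig_i(z).$$

The right half gives $\bigcap_iE_i\subset E(B)$. If $z\notin E_j$, then $g_j(z)>1$, so we can choose $\alpha\in\Lambda^+$ with $\alpha_jg_j(z)>1$. The left half gives $z\notin E(B)$. □

For nonsingular matrices this is the familiar device of averaging the inequalities $\langle z,A_i^{-1}z\rangle\le1$; see Kahan [6] and [3]. Allowing $g_i$ to take the value $\infty$ makes the same argument cover flat ellipsoids.

## 3. APPLICATION: LINEAR IMAGES OF A BOX

The two descriptions of a polytope in [12, Section 3] follow at once. Let

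$$R=c+[-d_1,d_1]\times\cdots\times[-d_m,d_m],\qquad c\in\mathbb R^m,\quad d_i\ge0,$$

and let $L$ be any real $n\times m$ matrix, with columns $\ell_1,\dots,\ell_m$. A subscript on $\Lambda$ will indicate the number of weights. For $v\in\mathbb R^n$, the segment $[-v,v]$ equals $E(vv^T)$, since both sets have support function $|\langle v,x\rangle|$.

**PROPOSITION 3.1.** (Outer description).

$$L(R)=Lc+\bigcap_{\alpha\in\Lambda_m^+}E\Big(\sum_{i=1}^m\frac{d_i^2}{\alpha_i}\,\ell_i\ell_i^T\Big).$$

PROOF: Apply Theorem 2.3 to $L(R)-Lc=\sum_i[-d_i\ell_i,d_i\ell_i]=\sum_iE(d_i^2\ell_i\ell_i^T)$. □

In [12, Proposition 3.1] this equality is stated for invertible $L$. The hypothesis disappears when the sum rule is applied to the image instead of the box.

**PROPOSITION 3.2.** (Inner description). *Let $u_1,\dots,u_N$, with $N=2^{m-1}$, list the vectors $d_1\ell_1\pm d_2\ell_2\pm\cdots\pm d_m\ell_m$. Then*

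$$L(R)=Lc+\bigcup_{\alpha\in\Lambda_N}E\Big(\sum_{k=1}^N\alpha_ku_ku_k^T\Big).$$

PROOF: The images under $L$ of the vertices of $R-c$ are the points $\pm u_k$. Hence $L(R)-Lc=\operatorname{co}\bigcup_kE(u_ku_k^T)$, and Theorem 2.1 applies. □
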